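# The exact cost of dependence in tail index estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak dependence leaves the rate of the usual tail index estimators unchanged but inflates their variance. We determine how much of this inflation is unavoidable when the dependence is unknown.

We consider stationary, regularly varying, strongly mixing sequences under moment and covariance conditions on the exceedance counts. The tail above the threshold is Pareto up to a negligible error and, possibly, second-order terms of known shape. The local asymptotic minimax variance is the i.i.d. bound multiplied by the *geometric* mean of a spectral density determined by the tail process. The variance factor of the ratio (Hill-type) estimator is the corresponding *arithmetic* mean. In the absence of second-order terms, that estimator is efficient only if the large values within a cluster are asymptotically equal. We construct data-driven estimators that come arbitrarily close to the bound.

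## 1 Introduction

Inference on a heavy tail rests on a few large observations. In financial and environmental series these observations arrive in clusters, and one would like to know how much information the clustering destroys.

Let $\{X_i\}$ be a strictly stationary sequence of non-negative random variables with law $\mathbb P$ and

$$G(x)\equiv\mathbb P(X>x)=L(x)x^{-1/a}\qquad(a>0),\tag{1}$$

where $L$ is slowly varying. Limits are as $n\to\infty$ unless stated otherwise. We fix thresholds $x_n$ such that

$$p\equiv G(x_n)\to0,\qquad k\equiv np\to\infty .$$

Put $\mathbb I_i=\mathbb I\{X_i>x_n\}$ and $N_n=\sum_{i\le n}\mathbb I_i$. The ratio estimator of Goldie and Smith [8],

$$a_n=N_n^{-1}\sum_{i\le n}\ln(X_i/x_n)\,\mathbb I_i ,$$

is the fixed-threshold version of Hill's estimator.

For independent data and negligible bias, $\sqrt k(a_n/a-1)\Rightarrow\mathcal N(0;1)$. Lower bounds for independent data are well developed; see Hall and Welsh [11], Drees [6], Beirlant et al. [2] and Novak [16].

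For dependent data, Hsing [12], Novak [15] and Drees [5] obtained normal limits with a different variance. Novak [15] shows that the i.i.d. rate survives under mild mixing conditions, and observes in an example that dependence can only increase the variance of $a_n$. This leaves open whether the increase is due to the data or to the estimator.

We answer this question. Let $\Theta_j$ be the weak limit of $(X_j/X_0)^{1/a}$ given that $X_0$ is large. Suppose for the moment that $\sum_j\mathbb E\Theta_j^{1/2}<\infty$, and put

$$S(\omega)=\sum_{j\in\mathbb Z}\mathbb E\,\Theta_j^{1/2+i\omega},\qquad \mu_0(d\omega)=\frac{d\omega}{2\pi(1/4+\omega^2)} .\tag{2}$$

The function $S$ is non-negative and $\mu_0$ is a Cauchy law. With negligible bias, the asymptotic variance of $\sqrt k(a_n/a-1)$ is $\Sigma=\int S\,d\mu_0$. Under the conditions of Section 2, the local minimax variance is

$$\Gamma=\exp\int\ln S\,d\mu_0 .\tag{3}$$

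Thus $k$ dependent exceedances are worth $k/\Gamma$ independent ones. The same factor $\Gamma$ appears when second-order bias has to be removed, and in extrapolation to extreme quantiles. It is at least the reciprocal of the extremal index $\theta$, and in general it differs from both $1/\theta$ and $\Sigma$.

We know of no earlier efficiency bound for the tail index under unknown serial dependence. The closest work is the following.

- Kessler, Schick and Wefelmeyer [13] find the information in a parametric marginal law of a Markov chain with unknown transitions. Theirs is a $\sqrt n$ problem in which tails play no role.
- Our estimators are of the kernel type of Csörgő, Deheuvels and Mason [4]. Bias-corrected estimators for mixing data are studied in [10, 3].
- Resnick and Stărică [19] improve on Hill's estimator by using a known autoregressive structure. Drees, Segers and Warchoł [7] obtain variance reductions for estimators of the tail process.

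We also use the link between Laguerre functions and prediction theory, which goes back to Wiener [22], together with Szegő's theorem and the Hájek–Le Cam theory.

Section 2 contains the main results. Section 3 treats quantiles, and Section 4 evaluates $\Gamma$ in examples. All proofs are in Section 5.

## 2 Tail index estimation

We assume throughout that the sequence has a tail process [1]. That is, given $X_0>x$, the finite-dimensional distributions of $\{(X_j/x)^{1/a}\}$ converge as $x\to\infty$ to those of $\{Y\Theta_j\}$. Here $\Theta_0=1$, $\mathbb P(Y>y)=1/y$ for $y\geq1$, and $Y$ is independent of $\{\Theta_j\}$. Then

$$\frac{\mathbb P(X_0>xe^{au},\,X_j>xe^{av})}{G(x)}\to R_j(u,v)\equiv\mathbb E\min(e^{-u},\Theta_je^{-v}).$$

Let $\theta=\mathbb P(\sup_{j\ge1}Y\Theta_j\le1)$ be the (candidate) extremal index.

Write $N_r(y)=\sum_{i\le r}\mathbb I\{X_i>y\}$. A bar denotes centring by the expectation, and $\alpha,\rho,\varphi$ are the usual mixing coefficients. The following conditions are in force in all the theorems below.

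**(A1)** $\alpha(l)\to0$ as $l\to\infty$.

**(A2)** For all $r$ and all large $y$,
$$\mathbb E\bar N_r(y)^2\le CrG(y),\qquad \mathbb E\bar N_r(y)^4\le C\big(rG(y)+r^2G(y)^2\big).$$

**(A3)** The sum $R=\sum_jR_j$ is finite, and
$$\operatorname{Cov}(N_r(y),N_r(y'))/rG(x)\to R(u,v)$$
whenever $x\to\infty$, $rG(x)\to\infty$, $y/x\to e^{au}$ and $y'/x\to e^{av}$.

**Proposition 1** *For a sequence with a tail process, (A1)–(A3) hold in each of the following cases.*

*(i) $\varphi(l)\to0$ and $\sum_l\rho(l)/l<\infty$.*

*(ii) $X_i=g(\xi_i)$, where $\{\xi_i\}$ is a stationary Markov chain with transition operator $\Pi$ and marginal law $\pi$, and there are $w\ge1$ with $\pi w<\infty$, $s\in(0,1/a)$ and $\delta<1$ such that*
$$|\Pi^jf-\pi f|\le C\delta^jw\ \text{ if }|f|\le w,\qquad g^s\le Cw,\qquad \mathbb E\{w(\xi_0);X_0>y\}\le Cy^sG(y)\quad(y\ge1).$$

Case (i) is the mixing assumption of [15]. Case (ii) is essentially the framework of Kulik, Soulier and Wintenberger [14], designed for autoregressive and ARCH-type models.

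We now define $S$ in general. The kernel $R$ is continuous and non-negative definite, and $R(u+t,v+t)=e^{-t}R(u,v)$. By Bochner's theorem,

$$R(u,v)=e^{-(u+v)/2}\int e^{i\omega(u-v)}\mu(d\omega)\tag{4}$$

for a finite symmetric measure $\mu$. The *spectrum* $S$ is the density, with respect to $\mu_0$, of the absolutely continuous part of $\mu$. Define $\Gamma$ by (3), and put

$$\Sigma=\mu(\mathbb R)=\sum_j\mathbb E\min(1,\Theta_j).$$

If $\sum_j\mathbb E\Theta_j^{1/2}<\infty$, then $d\mu=S\,d\mu_0$ with $S$ given by (2). This follows from the Cauchy characteristic function, written as

$$\int y^{1/2+i\omega}t^{1/2-i\omega}\mu_0(d\omega)=\min(y,t)\qquad(y,t\ge0).\tag{5}$$

**The model.** Fix $d\ge0$ distinct positive numbers $b_1,\dots,b_d$, the second-order exponents. The case $d=0$ is that of negligible bias. Put

$$Z_i=a^{-1}\ln(X_i/x_n),\qquad M_r(z)=\sum_{i\le r}\mathbb I\{Z_i>z\}.$$

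A sequence $\{Q_n\}$ of stationary laws is *admissible* if the following two conditions hold for some $\gamma>0$.

**(B1)** The marginal law of $Q_n$ obeys (1) with a parameter $a(Q_n)$ such that $\sqrt k\,(a(Q_n)/a-1)$ converges. Moreover $Q_n(X>x_n)\sim p$, and for some constants $c_l$, uniformly in $z\ge0$,

$$Q_n\big(X>x_ne^{a(Q_n)z}\,\big|\,X>x_n\big)=e^{-z}\Big(1+k^{-1/2}\sum_{l=1}^dc_l(e^{-b_lz}-1)\Big)+o(k^{-1/2}e^{-\gamma z}).$$

**(B2)** Under $Q_n$, the strong mixing coefficient of $X_1,\dots,X_n$ at lag $\lceil1/p\rceil$ tends to zero. Further,

$$\|\bar M_r(z)\|_3\le C\sqrt{rp}\,e^{-\gamma z}\qquad(z\ge0,\ 1/p\le r\le n),$$

and $\operatorname{Cov}(M_r(u),M_r(v))/rp\to R(u,v)$ for $u,v\ge0$ whenever $r\le n$ and $rp\to\infty$.

As usual in this subject, a rate of convergence is imposed only on the marginal law.

The constant sequence $Q_n=\mathbb P$ satisfies (B2) by (A1)–(A3) and Potter's bounds. Suppose that

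$$G(x)=cx^{-1/a}\big(1+c'x^{-b/a}+o(x^{-b/a})\big).\tag{6}$$

Then it satisfies (B1) with $d=0$ if $x_n/n^{a/(1+2b)}\to\infty$. It satisfies (B1) with $d=1$, $b_1=b$ at the rate-optimal thresholds $x_n\sim \mathrm{const}\cdot n^{a/(1+2b)}$.

**The estimator.** Let $L_0=1$, $L_1(z)=1-z,\dots$ be the Laguerre polynomials, and put $\lambda_l=b_l/(1+b_l)$. Fix an order $m\ge d+1$ and a block length $r=o(n)$ with $rp\to\infty$. Define

$$U_j=N_n^{-1}\sum_{i\le n}L_j\big(a_n^{-1}\ln(X_i/x_n)\big)\mathbb I_i .$$

Let $T_{j,t}$ be the same sum over the $t$-th block of length $r$, without the factor $N_n^{-1}$. Let $\hat\beta$ minimise

$$N_n^{-1}\sum_{t\le n/r}\Big(\sum_{j=1}^m\beta_jT_{j,t}\Big)^2\quad\text{subject to}\quad\beta_1=1,\quad\sum_{j=1}^m\beta_j\lambda_l^j=0\quad(1\le l\le d),\tag{7}$$

and let $\hat V_m$ be the minimum. The estimator is

$$\hat a_m=a_n\Big(1-\sum_{j=2}^m\hat\beta_jU_j\Big).$$

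For $d=0$ and $m=1$ it is the ratio estimator. Put

$$V=\Gamma\prod_{l=1}^d(1+1/b_l)^2 .$$

**Theorem 2** *There are constants $V_m$, decreasing to $V$ as $m\to\infty$, such that under every admissible sequence*

$$\sqrt k\,\big(\hat a_m/a(Q_n)-1\big)\Longrightarrow\mathcal N(0;V_m),\qquad \hat V_m\xrightarrow[p]{}V_m,\qquad N_n/k\xrightarrow[p]{}1 .$$

*If $d=0$, then $V_1=\Sigma$.*

Hence $\hat a_m(\hat V_m/N_n)^{1/2}$ is a valid standard error.

The next theorem shows that no estimator can improve on $V$ near $\mathbb P$, however it uses the time order of the data. By a *loss* we mean a bounded, continuous, even function $\ell\ge0$ that is non-decreasing on $[0,\infty)$. Put $a_{n,h}=a(1+h/\sqrt k)$.

**Theorem 3** *Suppose that $\mathbb P$ satisfies (B1). Then there are admissible sequences $\{Q_{n,h}\}$, $h\in\mathbb R$, with $Q_{n,0}=\mathbb P$ and $a(Q_{n,h})=a_{n,h}$ for large $n$, such that under $\mathbb P$*

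$$\ln\frac{dQ_{n,h}}{d\mathbb P}(X_1,\dots,X_n)=h\Delta_n-\frac{h^2}{2V}+o_p(1),\qquad\Delta_n\Longrightarrow\mathcal N(0;1/V).\tag{8}$$

*Consequently, for all estimators $\tilde a_n=\tilde a_n(X_1,\dots,X_n)$ and every loss $\ell$,*

$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \mathbb E_{Q_{n,h}}\,\ell\Big(\sqrt k\,\frac{\tilde a_n-a_{n,h}}a\Big)\ \ge\ \int\ell\,d\mathcal N(0;V).\tag{9}$$

*If the normalised error has the same limit law under $Q_{n,h}$ for all $h$, that law is a convolution of $\mathcal N(0;V)$ with another law.*

The alternatives in Theorem 3 make use of the remainder term in (B1). The next result shows that the bound does not come from that term.

**Theorem 4** *Let $\sum_j\mathbb E\Theta_j^{1/2}<\infty$ and $\eta\in(0,1)$. There are stationary laws $Q_{n,h}$ with the following properties.*

- *Their marginal tails above $x_n$ are exactly Pareto with parameter $a_{n,h}$, and $Q_{n,h}(X>x_n)\sim p$.*
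- *They satisfy (B2) with a kernel $R'$ of the form (4), with $d\mu'=S'd\mu_0$ and $\sup|S'-S|<\eta$.*
- *Inequality (9) holds with $\Gamma-\eta$ in place of $V$.*

It remains to describe the constant.

**Theorem 5** *(i) We have $1/\theta\le\Gamma\le\Sigma$. Moreover, $\Gamma=1$ if and only if $\theta=1$.*

*(ii) $\Gamma=\Sigma$ if and only if $\Theta_j\in\{0,1\}$ almost surely for all $j$.*

*(iii) Suppose that $\Theta_j=A_1\cdots A_j$ for $j\ge1$, with i.i.d. factors. Let $\Theta_j'$ be an independent copy of $\Theta_j$. Then*

$$\ln\Gamma=\sum_{j\ge1}\frac1j\Big(2\,\mathbb E\min(\Theta_j,1)-\mathbb E\min(\Theta_j,\Theta_j')\Big).\tag{10}$$

**Remark 1.** Theorem 2 is stated for a fixed order $m$. For any given countable family of admissible sequences, a diagonal argument gives $m_n\to\infty$ for which the limit is $\mathcal N(0;V)$. We do not give a universal rule for choosing $m_n$.

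**Remark 2.** The exponents $b_l$ in (7) may be replaced by consistent estimates, since the proof uses only the convergence of $\hat\beta$. Fitting a generalised Pareto law corresponds locally to $d=1$, $b_1=a$. The bound for $\sqrt k(\tilde a_n-a)$ is then $(1+a)^2\Gamma$.

**Remark 3.** All comparisons are made at a given threshold and with the dependence unknown. An estimator that relies on a particular dependence model may have variance below $V$ under $\mathbb P$. By Theorem 3, it cannot keep that limit law under all admissible sequences.

## 3 Quantile estimation

Let $q=q_n$ satisfy $t_n\equiv\ln(p/q)\to\infty$. The extrapolated quantile and its estimator are

$$y_q^*=x_n\big(Q_n(X>x_n)/q\big)^{a(Q_n)},\qquad\hat y_q=x_n(N_n/nq)^{\hat a_m}.$$

For an exactly Pareto tail, $y_q^*$ is the true upper $q$-quantile $y_q$. Under $\mathbb P$, with (6) and the thresholds described there, $\ln(y_q/y_q^*)=O(k^{-1/2})$. In both cases $y_q$ may replace $y_q^*$ in (11).

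**Corollary 6** *Under every admissible sequence,*

$$\frac{\sqrt k}{a\,t_n}\ln\frac{\hat y_q}{y_q^*}\Longrightarrow\mathcal N(0;V_m).\tag{11}$$

*In the setting of Theorem 3, the error of any estimator of $y_q^*$, normalised as in (11), obeys the lower bound (9).*

## 4 Examples

In this section $d=0$.

**Example 1.** In the model of [15, Example 2], each observation repeats the previous one with probability $1-\theta$ and is otherwise a fresh draw. Here $\Theta_j\in\{0,1\}$ and $\Gamma=\Sigma=2/\theta-1$. The variance found in [15] is therefore optimal. By Theorem 5(ii), this is an exceptional situation.

**Example 2.** Let $X_i=cX_{i-1}+\varepsilon_i$ with $0<c<1$ and i.i.d. Pareto innovations. Put $\varrho=c^{1/a}$. Then $\Theta_j=\varrho^j$ for $j\ge1$, and (10) gives

$$\Gamma=\frac1{1-\varrho}=\frac1\theta,\qquad\Sigma=\frac{1+\varrho}{1-\varrho}.$$

For a persistent series, the ratio estimator loses almost half of the information.

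**Example 3.** Consider the absolute values of the ARCH process $X_i=\varepsilon_i(1+X_{i-1}^2)^{1/2}$ with standard normal $\varepsilon_i$, as in [15, Example 3]. Formula (10) applies with $A_j=\varepsilon_j^2$. Since $\Theta_1$ has a continuous law, $\Gamma<\Sigma$. For illustration only, a rough quadrature gives $\Sigma\approx4.7$ and $\Gamma\approx3.6$.

**Example 4.** The loss of efficiency can be arbitrarily large. For finite moving maxima $X_i=\max_jw_j^a\varepsilon_{i-j}$ of i.i.d. Pareto variables with tail index $1/a$,

$$S(\omega)=\Big|\sum_jw_j^{1/2+i\omega}\Big|^2\Big/\sum_jw_j .$$

Let the weight $2^{-l}$ occur $\binom Jl$ times, $0\le l\le J$. Then $S=(2/3)^J|1+2^{-1/2-i\omega}|^{2J}$. Expanding the logarithm and using (5) gives $\Gamma=(3/2)^J$. On the other hand, as $J\to\infty$,

$$\Sigma^{1/J}\to\tfrac23(1+2^{-1/2})^2>\tfrac32 .$$

Hence $\Sigma/\Gamma\to\infty$.

## 5 Proofs

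The letter $C$ denotes constants that may change from line to line. We use two classical results.

**Theorem A** (Szegő, in the form of Kolmogorov and Krein; see [9]). *Let $\mu$ be a finite measure on the unit circle. Let $S$ be the density of its absolutely continuous part with respect to the uniform law $\mu_0$. Then the infimum of $\int|B|^2d\mu$ over polynomials with $B(0)=1$ equals $\exp\int\ln S\,d\mu_0$.*

**Theorem B** (Hájek, Le Cam; see [21, Section 3.11]). *For any sequence of experiments indexed by $h\in\mathbb R$ and satisfying an expansion (8), estimators of $h$ obey the minimax bound (9) and the convolution statement of Theorem 3.*

**Proof of Proposition 1.** Condition (A1) is standard in both cases.

(i) For a centred function $\xi_i$ of $X_i$ we have

$$\mathbb E\Big(\sum_{i\le r}\xi_i\Big)^2\le Cr\,\mathbb E\xi_1^2,\qquad \mathbb E\Big(\sum_{i\le r}\xi_i\Big)^4\le C\Big(r\,\mathbb E\xi_1^4+\max_{j\le r}\Big\|\sum_{i\le j}\xi_i\Big\|_2^4\Big).$$

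The first inequality uses $\sum_i\rho(2^i)<\infty$ [17], and the second uses $\varphi(l)\to0$ [18, 20]. The constants depend only on the mixing coefficients. This gives (A2).

Let $\xi_i$ be a fixed linear combination of the two centred indicators in (A3), and put $v(r)=\operatorname{Var}(\sum_{i\le r}\xi_i)/G(x)\le Cr$. Remove at most $\lceil\sqrt{r+r'}\rceil$ terms at the junction of two adjacent blocks. This gives

$$|v(r+r')-v(r)-v(r')|\le(r+r')\,\epsilon(r+r'),\qquad\epsilon(t)=C\big(\rho(\lceil\sqrt t\rceil)+t^{-1/4}\big).$$

Halve $r$ repeatedly until the pieces have lengths in $[r_0,2r_0]$. Then $v(r)/r$ is within $\sum_{i\ge1}\epsilon(2^ir_0)$ of a weighted average of the numbers $v(r')/r'$, $r_0\le r'\le2r_0$. This error tends to zero as $r_0\to\infty$.

For a fixed length $r'$, the normalised covariances converge as $x\to\infty$ to

$$R^{(r')}=\sum_{|j|<r'}(1-|j|/r')R_j .\tag{12}$$

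These sums are bounded by (A2) and increase to $R$. Hence (A3) holds.

(ii) Let $I=\mathbb I\{g>y\}-G(y)$, $\|f\|_w=\sup|f|/w$ and $\Pi_j=\Pi^j-\pi$. Then

$$\|I\|_w\le Cy^{-s},\qquad\pi(|I|w)\le Cy^sG(y),\qquad\|If\|_w\le\|f\|_w,\qquad\|\Pi_jf\|_w\le C\delta^j\|f\|_w .$$

So the lag-$j$ covariances at comparable thresholds are $O(\delta^jG(y))$. This gives the first bound in (A2) and, by dominated convergence, (A3).

The expectation of a product of four centred indicators with successive gaps $i,j,l$ equals

$$\pi(I\Pi_iI)\,\pi(I\Pi_lI)+\pi(I\Pi_iI\Pi_jI\Pi_lI)=O\big(\delta^{i+l}G(y)^2+\delta^{i+j+l}G(y)\big).$$

Summation gives the second bound in (A2). □

From now on, functions $f(z)$ are set equal to zero for $z\le0$. We write $f(z)=\int_{[0,\infty)}\mathbb I\{z>u\}\,df(u)$. For a polynomial, $df$ consists of an atom $f(0+)$ at zero and the density $f'$.

Let $\mathcal F$ be the real linear span of the polynomials and the indicators $\mathbb I_{(u,\infty)}$, $u\ge0$. For $f\in\mathcal F$ put $\hat f(s)=\int e^{-su}df(u)$. By (4),

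$$\sigma^2(f)\equiv\iint R\,df\,df=\int|\hat f(1/2-i\omega)|^2\mu(d\omega).$$

We denote the associated inner product by $\langle\cdot,\cdot\rangle$.

The Laplace transform of $L_j$ gives $\hat L_j(s)=(1-1/s)^j$. In particular, with $b_0=\lambda_0=0$,

$$\int e^{-(1+b_l)z}dL_j(z)=\lambda_l^j\quad(0\le l\le d),\qquad\int ze^{-z}dL_j(z)=-\mathbb I\{j=1\}.\tag{13}$$

Let $V_m$ be the minimum of $\sigma^2(\sum_{j=1}^m\beta_jL_j)$ under the constraints in (7).

**Lemma 7** *We have $V_m\downarrow V$. Also $\Gamma=\inf\sigma^2(f)$, where the infimum is over polynomials with $\int_0^\infty f(z)e^{-z}dz=1$.*

**Proof.** For $s=1/2-i\omega$ and $\omega=\frac12\tan t$, we have $\zeta\equiv1-1/s=-e^{2it}$. So $\omega\mapsto\zeta$ carries $\mu_0$ to the uniform law on the unit circle, and

$$\sigma^2\Big(\sum_j\beta_jL_j\Big)=\int\Big|\sum_j\beta_j\zeta^j\Big|^2d\mu .\tag{14}$$

Since $\mu$ is symmetric, real coefficients suffice in Theorem A. As $\int fe^{-z}dz=\beta_0$, the second claim follows.

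The constraints in (7) say that

$$\sum_{j\geq1}\beta_j\zeta^j=\zeta B(\zeta)\prod_{l=1}^d(1-\zeta/\lambda_l)$$

for a polynomial $B$ with $B(0)=1$. Apply Theorem A to the measure $\prod_l|1-\zeta/\lambda_l|^2d\mu$. The geometric mean of $|1-\zeta/\lambda_l|^2$ on the circle is $\lambda_l^{-2}=(1+1/b_l)^2$. □

**Proof of Theorem 5.** (i) Jensen's inequality gives $\Gamma\le\Sigma$.

Take a polynomial with $\int fe^{-z}dz=1$, fix $r$, and put $F=\sum_{i\le r}f(Z_i)$. By Potter's bounds and dominated convergence,

$$\mathbb EF/rp\to1,\qquad\mathbb EF^2/rp\to\iint R^{(r)}df\,df .$$

Decomposing according to the last exceedance gives

$$\mathbb P\big(\max_{i\le r}X_i>x_n\big)/rp\to\theta_r\equiv r^{-1}\sum_{l=0}^{r-1}\mathbb P\big(\max_{1\le j\le l}Y\Theta_j\le1\big).$$

The Cauchy–Schwarz inequality yields $1\le\theta_r\iint R^{(r)}df\,df$. Let $r\to\infty$, using $0\le R^{(r)}\le R\le\Sigma e^{-(u+v)/2}$. We obtain $1\le\theta\sigma^2(f)$, so $\Gamma\ge1/\theta$ by Lemma 7.

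If $\theta=1$, then $\Theta_j=0$ for $j\ge1$. Since $R_{-j}(u,v)=R_j(v,u)$, we get $R=R_0$ and $\Gamma=1$.

(ii) Equality $\Gamma=\Sigma$ holds exactly when $\mu=\Sigma\mu_0$, that is, when $R(u,v)=\Sigma e^{-\max(u,v)}$. This is the case if all $\Theta_j\in\{0,1\}$.

Conversely, it implies that

$$e^uR(0,u)=\sum_j\mathbb E\min(e^u,\Theta_j)\quad\text{and}\quad e^uR(u,0)=\sum_j\mathbb E\min(1,e^u\Theta_j)$$

are constant in $u\ge0$. The first fact excludes $\Theta_j>1$, and the second excludes $0<\Theta_j<1$.

(iii) Letting $u\to-\infty$ in $R_1(u,0)\le1$ gives $\mathbb EA_1\le1$. Also $A_1\not\equiv1$, because $R$ is finite. Hence $\mathbb EA_1^{1/2}<1$.

Put $\phi(\omega)=\mathbb EA_1^{1/2+i\omega}$. By (5) and $R_{-j}(u,v)=R_j(v,u)$,

$$S=1+2\operatorname{Re}\frac{\phi}{1-\phi}=\frac{1-|\phi|^2}{|1-\phi|^2},\qquad\ln S=\sum_{j\ge1}\frac{2\operatorname{Re}\phi^j-|\phi|^{2j}}j .$$

Termwise integration by (5) gives (10). □

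**Lemma 8** *Assume (B2). Let $f\in\mathcal F$, $r\le n$ and $rp\to\infty$. Then $(rp)^{-1/2}\sum_{i\le r}\overline{f(Z_i)}$ is bounded in $L^3$, its variance tends to $\sigma^2(f)$, and it converges in law to $\mathcal N(0;\sigma^2(f))$.*

**Proof.** The sum equals $\int\bar M_r(u)\,df(u)$. The first two claims follow from Minkowski's inequality and dominated convergence.

Fix $J$. Split the sum into $J$ equal blocks of length $\sim r/J$, separated by gaps of length between $1/p$ and $2/p$. The gaps are negligible, and the blocks are asymptotically independent. The characteristic function of each normalised block is

$$1-t^2\sigma^2(f)/2J+O(J^{-3/2})+o(1).$$

Let $n\to\infty$ and then $J\to\infty$. □

Joint convergence for several functions follows by linearity. Under $\mathbb P$, the restriction $r\le n$ is not needed.

If $\sqrt k(a(Q_n)/a-1)\to h$, the expansion in (B1) is equivalent, after decreasing $\gamma$, to

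$$Q_n(Z>z\mid Z>0)=e^{-z}\Big(1+k^{-1/2}\Big[hz+\sum_{l=1}^dc_l(e^{-b_lz}-1)\Big]\Big)+o(k^{-1/2}e^{-\gamma z}).\tag{15}$$

**Proof of Theorem 2.** Condition (B2) gives $N_n/k\to1$ in probability. Put $U_j^0=N_n^{-1}\sum_iL_j(Z_i)$. By Lemma 8, (13) and (15), jointly in $1\le j\le m$,

$$\sqrt k\,U_j^0\Longrightarrow \xi_j-h\,\mathbb I\{j=1\}+\sum_{l=1}^dc_l\lambda_l^j ,\tag{16}$$

where $\xi$ is centred normal with covariances $\langle L_j,L_{j'}\rangle$. Note that $a_n/a-1=-U_1^0$.

Since $zL_j'=j(L_j-L_{j-1})$, we have $\int zL_j'e^{-z}dz=0$ for $j\ge2$. Expanding $L_j(Z_ia/a_n)$ in powers of $a/a_n-1$ therefore gives

$$U_j=U_j^0+o_p(k^{-1/2})\qquad(j\ge2).$$

Next we show that

$$N_n^{-1}\sum_tT_{j,t}T_{j',t}\xrightarrow[p]{}\langle L_j,L_{j'}\rangle .\tag{17}$$

Let $T^0_{j,t}$ be the centred block sum of $L_j(Z_i)$. The products $T^0_{j,t}T^0_{j',t}/rp$ are bounded in $L^{3/2}$, and their means converge to $\langle L_j,L_{j'}\rangle$. After truncation at a fixed level, the covariances of non-adjacent products tend to zero uniformly. Since $n/r\to\infty$, Chebyshev's inequality gives (17) for $T^0$.

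The centring constants are $O(rp/\sqrt k)$. The difference $L_j(za/a_n)-L_j(z)$ is a polynomial with coefficients $O_p(k^{-1/2})$, and block sums of monomials have second moments $O(r^2p^2)$. Hence

$$k^{-1}\sum_t(T_{j,t}-T^0_{j,t})^2=O_p(r/n),$$

and (17) follows.

The limit matrix in (17) is positive definite by (14), because $\Gamma>0$. So $\hat\beta$ converges to the minimiser $\beta$ defining $V_m$, and $\hat V_m\to V_m$. Thus

$$\sqrt k(\hat a_m/a-1)=-\sqrt k\sum_{j=1}^m\beta_jU_j^0+o_p(1)\Longrightarrow h-\sum_{j=1}^m\beta_j\xi_j ,$$

where the constraints have cancelled the terms $c_l\lambda_l^j$ in (16). Lemma 7 and (14) give the remaining claims. □

**Proof of Theorem 3.** We find the least favourable direction, tilt long segments of the process in that direction, and join the segments into a stationary sequence.

*Step 1: the direction.* Let $\mathcal P_0$ be the space of polynomials $f=\sum_{j\geq0}\beta_jL_j$ with $\sum_j\beta_j\lambda_l^j=0$ for $0\le l\le d$.

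By Lemma 7 and (13), the functional $f\mapsto\int ze^{-z}df=-\beta_1$ has norm $V^{-1/2}$ on $(\mathcal P_0,\sigma)$. Let $\psi_*$ represent it in the completion, viewed as a subspace of $L^2(\mu)$. Then $\sigma^2(\psi_*)=1/V$. Choose polynomials $\psi_\nu\to\psi_*$.

Put $\tau(z)=\langle\psi_*,\mathbb I_{(z,\infty)}\rangle$. This function is continuous and $O(e^{-z/2})$, and $\langle\psi_*,f\rangle=\int\tau\,df$ for every polynomial $f$.

The functional $f\mapsto\int(\tau-ze^{-z})\,df$ vanishes on $\mathcal P_0$. It is therefore a linear combination of the $d+1$ functionals $f\mapsto\int e^{-(1+b_l)z}df$ that define $\mathcal P_0$. A continuous, exponentially decaying function is determined by its moments, so

$$\tau(z)=ze^{-z}+\sum_{l=0}^dc_l^*e^{-(1+b_l)z}\tag{18}$$

for some constants $c_l^*$.

*Step 2: tilting a segment.* Fix integers $\nu$ and $K$, and write $\sigma=\sigma(\psi_\nu)$. For an interval $W\subset[1,\nu n]$ put

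$$\Delta_W=k^{-1/2}\sum_{i\in W}\overline{\psi_\nu(Z_i)} .$$

Tilt the law of $(X_1,\dots,X_{\nu n})$ by the probability density $\Lambda$ proportional to $\min(\exp(h\Delta_{[1,\nu n]}),K)$. The induced density on $W$ is

$$D_W=\mathbb E(\Lambda\mid X_i,\ i\in W).$$

For $|W|\le n$ and $|h|\le\nu$ we compare it with

$$E_W=\min\big(\exp(h\Delta_W-h^2\sigma^2|W|/2n),\,K\big).$$

To obtain uniform bounds, it suffices to consider sequences along which $h$ and the endpoints of $W/n$ converge. Let $|W|/n\to t$.

Delete up to $\lceil1/p\rceil$ terms on each side of $W$; this changes $\Delta_{[1,\nu n]}$ by $o_p(1)$. The remaining left and right sums are asymptotically normal by Lemma 8, or negligible. By (A1), the expectation of a product of three bounded variables, measurable with respect to the left part, $W$ and the right part, factorises up to a uniform $o(1)$.

Approximate the bounded continuous function $\min(e^{h(s_1+s_2+s_3)},K)$ on compact sets by finite sums of products. Testing against bounded variables measurable with respect to $W$, we obtain

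$$D_W-\Phi(h\Delta_W)\to0\ \text{ in }L^1,\qquad\Phi(s)=\frac{\mathbb E\min(e^{s+h\sigma\sqrt{\nu-t}\,\xi},K)}{\mathbb E\min(e^{h\sigma\sqrt\nu\,\xi},K)},$$

where $\xi$ is standard normal. By boundedness the convergence also holds in $L^4$.

As $K\to\infty$, $\Phi(s)\to e^{s-h^2\sigma^2t/2}$ in $L^4$ of the law $\mathcal N(0;h^2\sigma^2t)$, uniformly in $t\le1$ and $|h|\le\nu$. So we can choose $K=K_\nu\ge\nu$ such that, for all large $n$,

$$\|D_W-E_W\|_4\le1/\nu,\qquad\|E_W\|_4\le2e^{3h^2\sigma^2/2}\qquad(|W|\le n,\ |h|\le\nu).\tag{19}$$

Now let $\nu=\nu_n\to\infty$ so slowly that (19) holds. We also require that, for every $\nu'\le\nu_n$ and $|W|\le n$, the sums $\Delta_W$ built from $\psi_{\nu_n}$ and $\psi_{\nu'}$ differ in $L^2$ by at most $\sigma(\psi_{\nu_n}-\psi_{\nu'})+1/\nu_n$. This is possible by Lemma 8.

The joint normal limits of Lemma 8 then extend to $\Delta_W$, with $\psi_*$ in the role of $f$. In particular $\Delta_n\equiv\Delta_{[1,n]}\Rightarrow\mathcal N(0;1/V)$.

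*Step 3: the stationary law.* Fix $h\neq0$ and take $n$ large. Concatenate independent copies of the tilted segment, and shift the origin uniformly over one segment. Then replace every $Z_i>z_n^*$ by $z_n^*$ plus an independent exponential variable with mean $a_{n,h}/a$. Call the resulting law $Q_{n,h}$. It is stationary, and $a(Q_{n,h})=a_{n,h}$.

Since $\Lambda$ is bounded for each $n$, we can take $z_n^*\ge20\ln n$ so large that

$$Q_{n,h}(Z>z)\le e^{-0.9z}\qquad(z\ge z_n^*).$$

The replacement then affects the sample with probability $o(1)$. For $z\ge z_n^*$, both (15) and the moment bound in (B2) hold with $\gamma\le1/8$. For $z\le z_n^*$ the counts $M_r(z)$ are unchanged. We may therefore ignore the replacement below.

The sample lies within one segment with probability at least $1-1/\nu_n$. As a function of the observations in $W$, the variable $E_W$ does not depend on the position of $W$. So (19) gives, uniformly in $r\le n$,

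$$\big\|\,Q_{n,h}-E_{[1,r]}\cdot\mathbb P\,\big\|_{TV}\to0\quad\text{on }\sigma(X_1,\dots,X_r).\tag{20}$$

Taking $r=n$ proves (8).

*Step 4: condition (B1).* Split a segment into $\nu_n$ intervals $W$ of length $n$, and let $M_W(z)$ be the count on $W$. Then

$$\frac{\sqrt k}p\big(Q_{n,h}(Z>z)-\mathbb P(Z>z)\big)=\frac1{\nu_n}\sum_W\mathbb E\big[D_W\bar M_W(z)/\sqrt k\big].\tag{21}$$

By (19), (A2) and Potter's bounds, this is $O(e^{-\gamma'z})$ for every $\gamma'<1/2$.

If $z_n\to z$, then $(\bar M_W(z_n)-\bar M_W(z))/\sqrt k\to0$ in $L^2$ by (A3). The pair $(\Delta_W,\bar M_W(z)/\sqrt k)$ is asymptotically normal with covariance $\tau(z)$. By (19) and uniform integrability, (21) therefore converges to $h\tau(z)$ locally uniformly.

Divide by $Q_{n,h}(Z>0)/p=1+h\tau(0)/\sqrt k+o(k^{-1/2})$. For small $\gamma$ this gives

$$Q_{n,h}(Z>z\mid Z>0)=\mathbb P(Z>z\mid Z>0)+\frac h{\sqrt k}\big(\tau(z)-\tau(0)e^{-z}\big)+o(k^{-1/2}e^{-\gamma z}).$$

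By (18) and (B1) for $\mathbb P$, this is (15).

*Step 5: condition (B2).* Given the shift, $[1,r]$ is a union of at most two intervals $W$ from tilted segments. For $rp\ge1$, (19), (A2) and Potter's bounds give

$$\mathbb E\,D_W|\bar M_W(z)|^3\le\|D_W\|_4\|\bar M_W(z)\|_4^3\le C\big(\sqrt{rp}\,e^{-z/8}\big)^3 .$$

Recentring under $Q_{n,h}$ costs at most a factor 2 in the $L^3$ norm. This proves the moment bound.

Suppose $rp\to\infty$ and, passing to a subsequence, that $r/n$ converges. Centre the counts $M_r(u),M_r(v)$ under $\mathbb P$ and divide by $\sqrt{rp}$. By (20), their limit law under $Q_{n,h}$ is obtained by exponentially tilting their joint normal limit with $\Delta_{[1,r]}$. Such a tilt preserves covariances. The third moments are bounded, so the covariances converge to $R(u,v)$.

Finally, split the sample into intervals $W_1,W_2$ at distance $\lceil1/p\rceil$. Uniformly in the position of the split, $E_{[1,n]}-E_{W_1}E_{W_2}\to0$ in probability. It is bounded in $L^2$, so it tends to zero in $L^1$. Also $\mathbb E E_{W_i}\to1$.

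For events $B_i$ determined by $W_i$, Davydov's covariance inequality and (19) give

$$|\operatorname{Cov}(E_{W_1}\mathbb I_{B_1},E_{W_2}\mathbb I_{B_2})|\le C\alpha(\lceil1/p\rceil)^{1/2}\to0 .$$

Together with (20), this proves the mixing condition.

Thus $\{Q_{n,h}\}$ is admissible. The remaining assertions follow from Theorem B. □

**Proof of Theorem 4.** Fix $\varepsilon>0$. The kernel (12) has spectrum

$$S_r=\sum_{|j|<r}(1-|j|/r)\,\mathbb E\Theta_j^{1/2+i\omega}.$$

Choose $r$ with $\sup|S_r-S|\le\varepsilon$, and put $S'=(S_r+\varepsilon)/(1+\varepsilon)$. Its geometric mean $\Gamma'$ is at least $\Gamma/(1+\varepsilon)$, and $\sup|S'-S|=O(\varepsilon)$.

Let $\chi$ be the limit of $\mathbb P((Z_1,\dots,Z_r)\in\cdot\,)/rp$ on the set $\{\max_iz_i>0\}\subset[-\infty,\infty)^r$. Its mass is at most one. For $f\in L^2\equiv L^2((0,\infty),e^{-z}dz)$ put $F_f=\sum_if(z_i)$. Then

$$\int F_f\,d\chi=\int_0^\infty fe^{-z}dz,\qquad\int F_f^2\,d\chi\le r\|f\|^2 .$$

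Hence $\int F_fF_g\,d\chi=(\mathcal Kf,g)_{L^2}$ for a bounded operator $\mathcal K$. The function $e^{-z}\mathcal Kf(z)$ is the occupation density on $(0,\infty)$ of the signed measure $F_f\chi$, that is, the sum of its marginal densities. In particular $|\mathcal Kf|\le r\sup|f|$.

The quadratic form of $\mathcal K'=(\mathcal K+\varepsilon)/(1+\varepsilon)$ is the form $\sigma^2$ belonging to $S'$, and it is equivalent to the squared $L^2$ norm. Step 1 of the previous proof, with $d=0$, therefore gives $\psi_*\in L^2$ and a constant $c$ such that

$$\mathcal K'\psi_*=g\equiv z-1+c,\qquad(\mathcal K'\psi_*,\psi_*)=1/\Gamma' .$$

Take a bounded $\psi$ close to $\psi_*$ in $L^2$. Put $\kappa=a/a_{n,h}$ and $z_n^*=2\ln k$. We concatenate i.i.d. items of three kinds.

- *Clusters* of length $r$. Their sub-probability law is $p/(1+\varepsilon)$ times the restriction $\chi_h$ of $(1+hF_\psi/\sqrt k)\chi$ to $\{\max_iz_i\le z_n^*\}$.
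- *Single exceedances.* Their sub-probability density is $p/(1+\varepsilon)$ times
$$(1+\varepsilon)(1+ch/\sqrt k)\,\kappa e^{-\kappa z}-o_h(z),\tag{22}$$
where $o_h$ is the occupation density of $\chi_h$.
- *Blanks*, consisting of one observation $X=0$, with the remaining probability.

For large $n$, (22) is positive. Indeed, it is at least $e^{-z}(\varepsilon-O(k^{-1/2}\ln k))$ on $(0,z_n^*]$, and $o_h=0$ beyond $z_n^*$.

Let $Q_{n,h}$ be the stationary version of this renewal sequence. Its marginal density on $z>0$ is proportional to $e^{-\kappa z}$, so its tail is exactly Pareto with parameter $a_{n,h}$. The mean item length tends to one, so $Q_{n,h}(Z>0)\sim p$.

The pair (current item, position in it) is a Markov chain. From any state, it is at a blank after $r$ steps with probability $1-O(p)$. It is therefore uniformly ergodic, with constants independent of $n$. The calculation in Proposition 1(ii), with $w=1$ and $s=0$, gives the bounds in (B2) and summable bounds on the lag covariances.

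Exceedances in different items contribute $O(p^2)$ at each fixed lag. So the limiting kernel is $(R^{(r)}+\varepsilon R_0)/(1+\varepsilon)$, whose spectrum is $S'$.

The first item is a blank with probability $1-O(p)$. It is thus enough to prove (9) for an observer of $n$ i.i.d. items. Change the item law by $O(p/k^2)$ in total variation: remove the truncation of $\chi_h$, and turn single exceedances above $z_n^*$ into blanks. For $n$ items this change is negligible.

The likelihood ratio of one item with respect to $h=0$ is now

- $1+hF_\psi/\sqrt k$ for a cluster;
- $1+hv(z)/\sqrt k+O((1+z^2)/k)$ for a single exceedance, where $v=((1+\varepsilon)g-\mathcal K\psi)/\varepsilon$;
- $1+O(p/\sqrt k)$ for a blank.

These ratios have mean one and tend to one uniformly. Taylor's formula and Lindeberg's theorem give (8), with $1/V$ replaced by

$$\mathcal I=\big((\mathcal K\psi,\psi)+\varepsilon\|v\|^2\big)/(1+\varepsilon).$$

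As $\psi\to\psi_*$, we have $v\to\psi_*$ and $\mathcal I\to1/\Gamma'$. Choose $\varepsilon$ and then $\psi$ so that $\sup|S'-S|<\eta$ and $1/\mathcal I\ge\Gamma-\eta$. Theorem B completes the proof. □

**Proof of Corollary 6.** By (B2), $\ln\big(N_n/nQ_n(X>x_n)\big)=O_p(k^{-1/2})$. Hence

$$\ln(\hat y_q/y_q^*)=(\hat a_m-a(Q_n))\,t_n+O_p(k^{-1/2}),$$

and (11) follows from Theorem 2.

Under the laws of Theorem 3, (21) at $z=0$ gives $\ln(y_q^*/x_n)=a_{n,h}t_n+O(k^{-1/2})$. Given an estimator $\tilde y$ of $y_q^*$, apply (9) to $\tilde a_n=t_n^{-1}\ln(\tilde y/x_n)$. The two normalised errors differ by $o(1)$, and $\ell$ is uniformly continuous. □
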